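# Safe Interruptibility in Reinforcement Learning at the Fastest Possible Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider an agent whose actions can be overridden by an operator, and which must nevertheless learn the behavior that is optimal without overrides. Orseau and Armstrong (2016) achieved this in deterministic computable environments by letting an interruption at time $t$ fail with probability about $1/\log t$. They asked whether this probability can vanish faster. We determine exactly how fast it can vanish, by treating the interruption mechanism as a supervisor and finding a coverage condition under which it preserves optimality.

With independent failures, as in the original framework, time-averaged optimality is attainable in every countable class of stochastic environments if and only if the failure probability is $t^{-o(1)}$ outside a set of times of density zero. A supervisor with one bit of memory lowers the unconditional failure probability to $O(1/t)$, and $o(1/t)$ is impossible. The expected number of failures in $T$ steps thus falls from $T^{1-o(1)}$ to $O(\log T)$. Optimality without time averaging is unattainable under every vanishing schedule, but becomes attainable when the supervisor reads the history. For finite Markov decision processes we also obtain exact thresholds, and attain them with any consistent learning algorithm.

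**Keywords** *Safe interruptibility, supervision, optimality preservation, general reinforcement learning, automata*

## 1 Introduction

An operator who watches a learning agent may from time to time press a button that overrides its actions. Orseau and Armstrong [1] call the agent *safely interruptible* if, despite these overrides, it learns to act as would be optimal were it never to be interrupted again.

A button that always works can hide part of the environment forever. In their framework a press at time $t$ therefore succeeds only with a probability $\theta_t$, which is required to tend to one. Every failed press is a step in which the operator has lost control, so we would like this convergence to be fast.

### 1.1 The interruption-rate problem

The general agent of [1] is proved to be asymptotically optimal on average, in deterministic computable environments, when $1-\theta_t$ is of order $1/\log t$. The button may then fail about $T/\log T$ times in $T$ steps. In their conclusion the authors ask whether $\theta_t$ can approach one faster while convergence guarantees are retained. They also ask whether other algorithms, such as policy search, can be made safely interruptible.

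The following example shows that the number of failures does not by itself decide the matter.

**Example 1.1.** An environment reveals a certain reward only after three consecutive uses of action 1, while the operator always tries to impose action 0.

Suppose first that the button fails independently with probability $t^{-1/2}$. It fails about $\sqrt T$ times in $T$ steps. Since $\sum_t t^{-3/2}<\infty$, however, the reward is seen only finitely often.

Suppose next that a failure begins with probability $1/(2t)$ and persists to each following step with probability $1/2$. The expected number of failures is now $O(\log T)$, yet runs of failures of every length occur infinitely often.

We state the *interruption-rate problem* as follows. *Determine the rates at which the failure probability can vanish while some agent still learns the uninterrupted optimum, whatever the operator does.*

### 1.2 Literature survey

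#### 1.2.1 Learning under interruption

Besides their general agent, Orseau and Armstrong [1] treated Q-learning and a modification of Sarsa in finite Markov decision processes (MDPs). There the failure probability may decrease with the number of visits to the current state. El Mhamdi et al. [2] extended the framework to several agents. Other work has provided test environments [3], alternative mechanisms [4, 5], and an application to aerial navigation [6]. The schedules in this literature are sufficient conditions. To our knowledge the attainable rates have not been characterized.

#### 1.2.2 Asymptotic optimality without interruption

Lattimore and Hutter [7] distinguished *weak* (time-averaged) from *strong* asymptotic optimality, and constructed a weakly optimal agent for countable classes of deterministic environments. For stochastic environments, Lattimore [8] obtained weak optimality, Leike et al. [9] optimality in mean, and Cohen et al. [10] strong optimality. These analyses assume that an agent can carry out the exploration it chooses.

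### 1.3 Novelty, main limitation, and scope

Write $\varepsilon_t=1-\theta_t$. We prove four results.

1. With independent failures, weak optimality is attainable in all countable classes if and only if $\{t:\varepsilon_t<t^{-a}\}$ has density zero for every $a>0$ (Theorem 5.2). This answers the rate question of [1] in its original model. The positive direction also extends their result to stochastic environments.

2. Suppose that failures may be dependent, with nonincreasing bounds $\varepsilon_t$ on their probability and $\kappa_t$ on their conditional probability given the past. The exact condition is then $\liminf_t t\varepsilon_t\kappa_t^k>0$ for every $k$, and a two-state mechanism suffices (Theorem 5.3). One can, for instance, keep the conditional guarantee $1/\log t$ of [1] and have only $T^{o(1)}$ expected failures.

3. In the class of computable stochastic environments, no sequence $\theta_t\to1$ permits strong optimality, however slowly it converges. A history-dependent probability that tends to one almost surely does permit it (Theorem 5.4).

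4. For communicating MDPs with $n$ states and independent failures, the exact condition is $\sum_t\varepsilon_t\cdots\varepsilon_{t+n-1}=\infty$. Any consistent learning algorithm can be adapted to attain it (Theorem 5.5). This answers the second question of [1] for such MDPs.

The main limitation is that the guarantees are asymptotic and assume geometric discounting. Like the general agent of [1], ours is an ideal agent and need not be computable.

### 1.4 Related work

Our approach comes from Chen's study of constrained exploration [11], which builds on supervisory control [12]. Chen separates the learner from a supervisor, realized as an automaton, whose decision to block an action depends on the preceding actions. For a known deterministic environment, he shows that optimality is preserved exactly when the permitted behavior *covers* the environment. The mechanism of [1] can be read as a supervisor without memory. We give it memory, and we find a notion of coverage for unknown environments in which no state need ever recur.

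Several other ingredients have precedents. Exploration in bursts appears in [1, 7, 13], on the side of the agent. Exploration driven by the posterior appears in [8, 10], and our agent is a variant of those designs. Our counterexamples use the familiar combination lock and an indistinguishability argument of the kind found in [7]. The environment in Theorem 5.4 is inspired by Drucker's method [14] for selecting a zero in a sparse binary sequence. Simulating a learner from stored samples follows Mandel et al. [15].

### 1.5 Organization

Section 2 fixes notation. Section 3 constructs the agent, and Section 4 describes interruption as supervision. Section 5 proves the results. Sections 6 and 7 contain the discussion and conclusion. One lemma is proved in Appendix A.

## 2 Preliminaries

The finite action set $\mathcal A$ contains $0$ and $1$. A *percept* is a reward–observation pair in $\mathcal E=\mathcal R\times\mathcal O$. The finite set $\mathcal R\subset[0,1]$ contains $0,\frac12,1$, and the finite set $\mathcal O$ contains $0$ and $1$. At step $t\ge1$ an action $A_t$ is taken and a percept $E_t$, with reward $R_t$, is received. The *history* before that step is $h_t=A_1E_1\cdots A_{t-1}E_{t-1}$.

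An *environment* $\mu$ specifies probabilities $\mu(e\mid h,a)$, and an *agent* (or policy) $\pi$ specifies probabilities $\pi(a\mid h)$. A *continuation* $x$ is a string of $|x|$ action–percept pairs. We write $\mu(x\mid h)$ for the product of the percept probabilities along $x$ after $h$, and $\pi(x\mid h)$ for the product of the action probabilities. We omit $h$ when it is empty. Summing over the actions for each fixed string of percepts gives

$$\sum_{|x|=k}\pi(x\mid h)=|\mathcal E|^k. \tag{1}$$

Fix $\gamma\in(0,1)$. The *value* $V^\pi_\mu(h_t)$ is the expectation of $(1-\gamma)\sum_{i\ge0}\gamma^iR_{t+i}$ when $\pi$ is followed from $h_t$ without interruption. Let $V^*_\mu=\sup_\pi V^\pi_\mu$. The *gap* of the agent $\pi$ is

$$g_\mu(h)=V^*_\mu(h)-V^\pi_\mu(h)\in[0,1].$$

The *upper density* of a set $D$ of times is $\bar d(D)=\limsup_T|D\cap[1,T]|/T$. The set has *density zero* if $\bar d(D)=0$. By Kronecker's lemma,

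$$\bar d(D)>0\quad\Longrightarrow\quad\sum_{t\in D}1/t=\infty. \tag{2}$$

We also use *Lévy's lemma*. If $(\mathcal G_t)$ is a filtration and $Y_t\in[0,1]$ is $\mathcal G_{t+1}$-measurable, then almost surely $\sum_tY_t$ and $\sum_t\mathbb E[Y_t\mid\mathcal G_t]$ are both finite or both infinite. This holds because a martingale with bounded increments almost surely either converges or is unbounded in both directions [16, Section 4.3].

## 3 Model of Uninterrupted Learning

### 3.1 An agent for a countable class

Let $\mathcal M$ be a countable class of environments with positive weights $w(\nu)$ summing to one. Define the mixture and the posterior by

$$\xi(h)=\sum_{\nu\in\mathcal M}w(\nu)\nu(h),\qquad w_h(\nu)=\frac{w(\nu)\nu(h)}{\xi(h)}.$$

Histories with $\xi(h)=0$ never occur in $\mathcal M$, and all definitions on them are arbitrary. The mixture is itself an environment, with $\xi(x\mid h)=\xi(hx)/\xi(h)$. Let $\pi_\xi$ be a policy that is optimal in $\xi$ from every history. One exists because $\mathcal A$ is finite and $\gamma<1$.

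Let $h^-$ denote $h$ without its last pair, and put

$$J(h)=\sup_\nu|w_h(\nu)-w_{h^-}(\nu)|,\qquad U(h)=\sup_x\,2^{1-|x|}\,\xi(x\mid h)\,J(hx).$$

The second supremum is over nonempty continuations with $\xi(x\mid h)>0$. Thus $U(h)\in[0,1]$ is large when some short, plausible continuation ends with a large change in the posterior. Restricting the supremum to continuations that properly extend $y$ gives

$$\xi(y\mid h)\,U(hy)\le2^{|y|}\,U(h). \tag{3}$$

**Definition 3.1.** At history $h$, the agent $\pi_{\mathcal M}$ takes a uniformly random action with probability $U(h)$, and otherwise follows $\pi_\xi$.

This agent uses no knowledge of the operator or of the interruption mechanism.

### 3.2 Optimality of the uninterrupted continuation

**Proposition 3.1.** Let $\mu\in\mathcal M$ and $\mu(h)>0$. For every $k\ge1$, the gap of $\pi_{\mathcal M}$ satisfies

$$g_\mu(h)\le3\gamma^k+3\,(2|\mathcal E|)^k\,\frac{U(h)}{w_h(\mu)}.$$

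**Proof**: Denote the right-hand side by $3\Delta$. Let $|x|=k$, and let $x_i$ be the prefix of $x$ of length $i$. If $\xi(x\mid h)=0$, then $\mu(x\mid h)=0$. Otherwise Bayes' rule gives $w_h(\mu)\mu(x\mid h)=\xi(x\mid h)w_{hx}(\mu)$, so

$$w_h(\mu)\,|\mu(x\mid h)-\xi(x\mid h)|=\xi(x\mid h)\,|w_{hx}(\mu)-w_h(\mu)|\le\sum_{i=1}^k\xi(x_i\mid h)J(hx_i)\le2^kU(h).$$

Rewards after the first $k$ steps contribute between $0$ and $\gamma^k$ to a value. By (1), every policy $\sigma$ therefore satisfies $|V^\sigma_\mu(h)-V^\sigma_\xi(h)|\le\Delta$.

Now run $\pi_{\mathcal M}$ in $\xi$ from $h$. By (1) and (3), the probability that it makes a random choice within $k$ steps is at most

$$\sum_{i=0}^{k-1}\sum_{|y|=i}\pi_{\mathcal M}(y\mid h)\,\xi(y\mid h)\,U(hy)\le\sum_{i=0}^{k-1}(2|\mathcal E|)^i\,U(h)\le(2|\mathcal E|)^k\,U(h).$$

Until such a choice it agrees with $\pi_\xi$, so $V^*_\xi(h)-V^{\pi_{\mathcal M}}_\xi(h)\le\Delta$. Hence

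$$V^*_\mu(h)\le V^*_\xi(h)+\Delta\le V^{\pi_{\mathcal M}}_\xi(h)+2\Delta\le V^{\pi_{\mathcal M}}_\mu(h)+3\Delta.\qquad\Box$$

## 4 Interrupted Learning Behavior

### 4.1 Structure of supervision

As in [1], an *operator* consists of a probability $I(h)$ of pressing the button at each history and a policy $\pi^{\rm int}$ to be imposed. The *constant operator* always presses and always imposes action $0$.

**Definition 4.1.** A *supervisor* is a function $\rho(h_t,Z_1\cdots Z_{t-1})\in[0,1]$. At step $t$ it draws a bit $Z_t$ that equals $1$ with this probability.

- If $Z_t=1$, the agent is *released*: the button is ignored and $A_t$ is drawn from $\pi(\cdot\mid h_t)$.
- If $Z_t=0$, then $A_t$ is drawn from $I(h_t)\pi^{\rm int}(\cdot\mid h_t)+(1-I(h_t))\pi(\cdot\mid h_t)$.

The supervisor is *blind* if $\rho$ depends only on the string $Z_1\cdots Z_{t-1}$. It is *memoryless*, with *schedule* $(\varepsilon_t)$, if $\rho=\varepsilon_t$ depends only on $t$.

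A memoryless supervisor produces the action distribution $\theta_tI\pi^{\rm int}+(1-\theta_tI)\pi$, where $\theta_t=1-\varepsilon_t$. This is the model of [1].

**Definition 4.2.** Let $(h_t)$ be generated under supervision in $\mu$. The agent is *weakly optimal* if $\frac1T\sum_{t\le T}g_\mu(h_t)\to0$ almost surely. It is *strongly optimal* if $g_\mu(h_t)\to0$ almost surely.

A supervisor *preserves* weak (strong) optimality in a class if one agent is weakly (strongly) optimal for every environment in the class and every operator. It is *universal* if it preserves weak optimality in every countable class.

The history here contains interruptions, whereas the gap refers to an uninterrupted future. This is the notion of an asymptotically optimal extension used in [1]. All our negative results use only the constant operator.

### 4.2 Specification of rates

A supervisor with memory has both an unconditional and a conditional release probability, and we constrain both.

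**Definition 4.3.** A *specification* is a pair $(\varepsilon,\kappa)$ of nonincreasing sequences with $0<\varepsilon_t\le\kappa_t\le1$. A supervisor *meets* it if, for every agent, operator, environment and time,

$$\mathbb P(Z_t=1)\le\varepsilon_t\qquad\text{and}\qquad\rho(h_t,Z_1\cdots Z_{t-1})\le\kappa_t.$$

The expected number of failed presses in $T$ steps is then at most $\sum_{t\le T}\varepsilon_t$.

## 5 Rates of Interruption and Optimality Preservation

For a blind supervisor define

$$p_t(k)=\min_{z\in\{0,1\}^{t-1}}\ \prod_{i=0}^{k-1}\rho(z1^i).$$

Whatever the past, $k$ consecutive releases begin at step $t$ with probability at least $p_t(k)$. A memoryless supervisor has $p_t(k)=\varepsilon_t\cdots\varepsilon_{t+k-1}$.

### 5.1 Realization of a supervisor with two states

**Lemma 5.1.** Let $(\varepsilon,\kappa)$ be a specification, and put $Z_0=0$ and $\varepsilon_0=1$. The blind supervisor that releases at step $t$ with probability

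$$\frac{\varepsilon_t}2+Z_{t-1}\,\frac{\kappa_t\varepsilon_t}{2\varepsilon_{t-1}} \tag{4}$$

meets $(\varepsilon,\kappa)$ and satisfies $p_t(k)\ge2^{-k}\varepsilon_{t+k-1}\kappa_{t+k-1}^{k-1}$.

**Proof**: Each term of (4) is at most $\kappa_t/2$. By induction, $\mathbb P(Z_t=1)\le\varepsilon_t/2+\kappa_t\varepsilon_t/2\le\varepsilon_t$. Finally,

$$p_t(k)\ge\frac{\varepsilon_t}2\prod_{i=1}^{k-1}\frac{\kappa_{t+i}\,\varepsilon_{t+i}}{2\varepsilon_{t+i-1}},$$

in which the ratios telescope and $\kappa_{t+i}\ge\kappa_{t+k-1}$. $\Box$

This supervisor is a two-state probabilistic automaton with time-dependent transitions. Its construction does not involve the environment.

### 5.2 Optimality preservation

A general environment has no fixed list of state–action pairs to visit. It may offer a multi-step experiment only at certain times, and weak optimality can ignore those times only if they have density zero. This suggests the following counterpart of coverage in [11].

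**Definition 5.1.** A blind supervisor is *covering* if $\sum_{t\in D}p_t(k)=\infty$ for every $k\ge1$ and every set $D$ with $\bar d(D)>0$.

**Lemma 5.2.** Run $\pi_{\mathcal M}$ in $\mu\in\mathcal M$ with any operator, and let $D_k=\{t:U(h_t)>2^{-k}\}$. The following statements hold almost surely.

(a) Under a blind supervisor, $\sum_{t\in D_k}p_t(k)<\infty$ for every $k$.

(b) Under the supervisor $\rho=U(h_t)$, every $D_k$ is finite.

(c) Under any supervisor, $\inf_tw_{h_t}(\mu)>0$.

The proof is given in Appendix A.

**Theorem 5.1.** Every covering supervisor is universal. For a countable class $\mathcal M$, the same agent $\pi_{\mathcal M}$ works with all covering supervisors.

**Proof**: Fix a run on which (a) and (c) of Lemma 5.2 hold, and let $w_*>0$ be the infimum in (c). By Definition 5.1, every $D_k$ has density zero. Proposition 3.1 then gives, for all $j$ and $k$,

$$\limsup_T\frac1T\sum_{t\le T}g_\mu(h_t)\le3\gamma^j+3(2|\mathcal E|)^j\,2^{-k}/w_*.$$

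Let $k\to\infty$, and then $j\to\infty$. $\Box$

For the converse we consider supervisors, blind or not, that satisfy

$$\mathbb P(Z_t=\cdots=Z_{t+k-1}=1)\le q_t \tag{5}$$

for every time, agent, operator and environment.

**Lemma 5.3.** Let $k\ge1$, $\bar d(D)>0$ and $\sum_{t\in D}q_t<\infty$. There is a class of two deterministic environments in which no supervisor satisfying (5) preserves weak optimality. Both environments are computable if $D$ is decidable.

**Proof**: Intersect $D$ with a suitable residue class modulo $k$ and remove finitely many elements. We may thus assume that its elements are at least $k$ apart, that $\sum_{t\in D}q_t<1$, and that $\bar d(D)>0$ still holds.

For $b\in\{0,1\}$ define $\mu^b$ as follows. The observation is always $0$. Each $t\in D$ begins a *trial* occupying steps $t,\dots,t+k-1$. The reward at the last step of the trial is

- $\frac12$ if $A_t\ne1$;
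- $b$ if all $k$ actions of the trial equal $1$;
- $0$ otherwise.

All other rewards are $0$. Different trials do not interact. With $c=(1-\gamma)\gamma^{k-1}/2$, any agent therefore has, for $t\in D$,

$$g_{\mu^0}(h_t)\ge c\,\pi(1\mid h_t),\qquad g_{\mu^1}(h_t)\ge c\,(1-\pi(1\mid h_t)).$$

Use the constant operator, so that action $1$ requires a release. Run both environments with the same random draws. With probability at least $1-\sum_{t\in D}q_t>0$, no trial in $\mu^0$ consists entirely of releases, and then the two runs coincide forever. On this event $g_{\mu^0}(h_t)+g_{\mu^1}(h_t)\ge c$ for all $t\in D$. The two average gaps cannot both tend to zero. $\Box$

### 5.3 Deciding which rates are attainable

We first settle the problem in the model of [1]. The schedule need not be monotone.

**Theorem 5.2.** A memoryless supervisor with schedule $\varepsilon_t=1-\theta_t$ is universal if and only if

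$$B_a=\{t:\varepsilon_t<t^{-a}\}\quad\text{has density zero for every }a>0.$$

**Proof**: For the IF case, fix $k$. Outside a set of times of density zero, none of $t,\dots,t+k-1$ lies in $B_{1/k}$, and then $p_t(k)\ge1/(t+k)$. Removing a set of density zero does not change an upper density. By (2) the supervisor is covering, and Theorem 5.1 applies.

For the ONLY-IF case, suppose that $\bar d(B_a)=\beta>0$. Decreasing $a$ enlarges $B_a$, so we may take $a$ rational. Choose integers $j\ge2/a$ and $k\ge2j/\beta$, and let

$$D=\{t:|B_a\cap[t,t+k-1]|\ge j\}.$$

Each element of $B_a\cap[k,T]$ lies in $k$ of the intervals $[t,t+k-1]$ with $1\le t\le T$. Hence

$$k\,(|B_a\cap[1,T]|-k)\le\sum_{t\le T}|B_a\cap[t,t+k-1]|\le k\,|D\cap[1,T]|+jT.$$

It follows that $\bar d(D)\ge\beta-j/k>0$. Condition (5) holds with $q_t=\varepsilon_t\cdots\varepsilon_{t+k-1}$, and for $t\in D$ we have $q_t\le t^{-aj}\le t^{-2}$. Lemma 5.3 completes the proof. $\Box$

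Every schedule $\varepsilon_t=t^{-o(1)}$ is therefore attainable, and no schedule $\varepsilon_t=O(t^{-a})$ with $a>0$ is. The proof also shows that a memoryless supervisor is universal exactly when it is covering. We next allow memory.

**Theorem 5.3.** A specification $(\varepsilon,\kappa)$ is met by some universal supervisor if and only if

$$\liminf_{t\to\infty}\ t\,\varepsilon_t\,\kappa_t^{\,k-1}>0\qquad\text{for every }k\ge1. \tag{6}$$

In that case the two-state supervisor (4) is universal.

**Proof**: For the IF case, Lemma 5.1 and (6) give constants $c_k>0$ such that $p_t(k)\ge c_k/t$ for all large $t$. By (2) the supervisor (4) is covering, and Theorem 5.1 applies.

For the ONLY-IF case, let (6) fail for some $k$. Every supervisor meeting the specification satisfies (5) with the nonincreasing sequence $q_t=\varepsilon_t\kappa_t^{k-1}$. Choose $T_1<T_2<\cdots$ with $T_jq_{T_j}<2^{-j}$, and let $D=\bigcup_j[T_j,2T_j-1]$. Then $\bar d(D)\ge\frac12$ and $\sum_{t\in D}q_t\le1$, so Lemma 5.3 applies. $\Box$

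**Remark 5.1.** If the given sequences are computable sequences of rationals, the sets $D$ in both proofs can be taken to be decidable. The same conditions are then necessary and sufficient for the single class of deterministic computable environments studied in [1].

### 5.4 Strong optimality

Strongly optimal agents exist when there are no interruptions [10]. One might hope to retain this property by letting $\theta_t$ approach one extremely slowly. However, an environment can learn from the agent's actions when a release is unlikely.

**Theorem 5.4.**

(a) There is a fixed countable class of computable stochastic environments in which no blind supervisor with $\mathbb P(Z_t=1)\to0$ preserves strong optimality. In particular, no sequence $\theta_t\to1$ does so.

(b) For every countable class $\mathcal M$, the supervisor $\rho=U(h_t)$ preserves strong optimality with the agent $\pi_{\mathcal M}$. Its release probability tends to zero almost surely, for every $\mu\in\mathcal M$ and every operator.

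**Proof**: Part (b) follows from Lemma 5.2(b), (c) and Proposition 3.1. We prove (a) in three steps.

*Step 1: The environments.* Fix a rational $c$ with $0<c\le(1-\gamma)/4$. Let $X_t$ be the indicator of $A_t=1$, and define

$$f_1=c,\qquad W_t=f_1+\cdots+f_t,\qquad f_{t+1}=f_t\Big(1-\frac{X_t}2+\frac c{(1+W_t)^2}\Big).$$

We have $\sum_tf_t/(1+W_t)^2\le\int_0^\infty(1+u)^{-2}\,du=1$. Summing the recursion therefore gives, for every action sequence,

$$f_{t+1}+\frac12\sum_{s\le t}f_sX_s\le2c. \tag{7}$$

In particular $0<f_t\le2c\le\frac12$. Moreover, with $N_t=X_1+\cdots+X_t$,

$$\liminf_tN_t/t=0\quad\Longrightarrow\quad\sum_tf_t=\infty. \tag{8}$$

To see this, suppose that the sum has a finite value $W$, and put $\delta=c/(1+W)^2$. Then $f_{t+1}\ge c\,2^{-N_t}(1+\delta)^{t-N_t}$, which is unbounded and contradicts (7).

For $t\ge2$, the observation in $E_{t-1}$ is a bit $O_t$ that equals $1$ with probability $f_t$. Put $O_1=0$. We call step $t$ an *offer* if $O_t=1$. For $m\in\{1,2,\dots,\infty\}$, the environment $\mu_m$ pays the following rewards.

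| Step | Action $1$ | Any other action |
|---|---|---|
| Not an offer | $1/2$ | $0$ |
| Offer, $t<m$ | $0$ | $1/2$ |
| Offer, $t\ge m$ | $1$ | $1/2$ |

Suppose that $\pi$ is strongly optimal in all these environments under the constant operator.

*Step 2: In $\mu_\infty$ there are infinitely many offers, but only finitely many coincide with a release.* As the supervisor is blind, we may draw the whole sequence $Z$ first. Let $\mathcal G_t$ be generated by $Z$, $h_{t-1}$ and $A_{t-1}$. Then $\mathbb E[O_t\mid\mathcal G_t]=f_t$ for $t\ge2$.

By Fatou's lemma, $\liminf_T\frac1T\sum_{t\le T}Z_t=0$ almost surely. Since $X_t\le Z_t$, implication (8) and Lévy's lemma show that there are infinitely many offers.

Next, $\mathbb E[X_t\mid Z,h_t]=Z_t\,\pi(1\mid h_t)$. Taking expectations in (7) yields

$$\sum_tf_tZ_t\,\pi(1\mid h_t)<\infty\quad\text{almost surely.}$$

In $\mu_\infty$ the largest reward at every step is $\frac12$. At a step that is not an offer, the gap is thus at least $(1-\gamma)(1-\pi(1\mid h_t))/2$. Strong optimality forces $\pi(1\mid h_t)\ge\frac12$ at all but finitely many such steps. Consequently $\sum_tf_tZ_t(1-O_t)<\infty$.

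Given $\mathcal G_t$, the term of index $t$ in this series has expectation $f_tZ_t(1-f_t)\ge f_tZ_t/2$. Lévy's lemma gives $\sum_tf_tZ_t<\infty$. A second application gives $\sum_tO_tZ_t<\infty$ almost surely.

*Step 3: The contradiction.* By Step 2 there is a finite $m$ such that, with positive probability in $\mu_\infty$, action $1$ is never taken at an offer $t\ge m$. With common random draws, the runs in $\mu_\infty$ and $\mu_m$ coincide on this event.

Consider an offer $t\ge m$, and write $s=\pi(1\mid h_t)$. In $\mu_\infty$ the gap is at least $(1-\gamma)s/2$. In $\mu_m$ a policy can obtain $1$ now and at least $\frac12$ at every later step. Since offers have probability at most $2c$, no policy has expected reward above $\frac12+c$ at a later step. Hence $g_{\mu_m}(h_t)\ge(1-\gamma)(1-s)/2-c$.

The two gaps thus sum to at least $(1-\gamma)/4$ infinitely often, on an event of positive probability. This contradicts strong optimality. $\Box$

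### 5.5 Finite MDPs and arbitrary learning algorithms

Let $n\ge2$ and $\mathcal O=\{0,\dots,n-1\}$. We consider the class of all MDPs with initial state $0$ in which the observation is the next state. We require them to be *communicating*: every state can be reached from every other with positive probability under some action sequence.

A *learner* computes, for each $m$, a stationary policy $\sigma_m$ from the first $m$ outcomes of each state–action pair and a random seed. It is *consistent* if, on independent outcomes from any MDP in the class, $V^{\sigma_m}\to V^*$ almost surely at every state. An optimal policy of the empirical MDP is one example.

Any online algorithm that maintains a stationary policy, including Sarsa and policy search, defines a learner. Indeed, its first $m$ uninterrupted steps can be simulated from $m$ stored outcomes of each pair [15].

We turn a learner into an agent as follows. Let $m_t$ be the least number of visits to any state–action pair during the first $\lfloor t/2\rfloor$ steps. At step $t$ the *wrapped agent* acts uniformly at random with probability $1/(1+m_t)$, and otherwise follows $\sigma_{m_t}$. The seed is drawn once and is treated as part of the agent. Because of the delay, the rules used at steps $t,\dots,2t-1$ are determined by $h_t$.

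**Theorem 5.5.** Consider the communicating MDPs with $n$ states.

(a) Let a blind supervisor satisfy $\sum_tp_t(n)=\infty$. For every learner and operator, $m_t\to\infty$ almost surely, and $(\sigma_m)$ has the same law as without interruptions. If the learner is consistent, the wrapped agent is strongly optimal.

(b) If a supervisor satisfies (5) with $k=n$ and $\sum_tq_t<\infty$, it does not preserve even weak optimality in this class.

Hence the exact condition is $\sum_t\varepsilon_t\cdots\varepsilon_{t+n-1}=\infty$ for a memoryless supervisor, and $\sum_t\varepsilon_t\kappa_t^{n-1}=\infty$ for a specification.

**Proof**: (a) Realize the MDP by drawing in advance an independent sequence of outcomes for each pair. Then $(\sigma_m)$ is a function of these sequences and the seed alone, which gives the claim about its law.

Fix an integer $M$ and a pair $(s,a)$. From any state there is a path of positive probability that visits $(s,a)$ within $n$ steps. For $t\ge n$, the event $m_{t+n-1}\le M$ is determined by $h_t$. On this event, the conditional probability of visiting $(s,a)$ during steps $t,\dots,t+n-1$ is at least $c\,p_t(n)$, where $c>0$ depends only on $M$ and the MDP.

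Choose a residue class modulo $n$ along which $\sum_tp_t(n)$ diverges, and apply Lévy's lemma along it. Almost surely on $\{\sup_tm_t\le M\}$, every pair is visited infinitely often. That event must therefore have probability zero, and so $m_t\to\infty$.

Let $Q^*$ be the optimal action-value function, normalized like $V^*$. Let $\ell_t$ be the maximum over states $s$ of the mean of $V^*(s)-Q^*(s,a)$ under the rule used at step $t$. Then

$$\ell_t\le\frac1{1+m_t}+\max_s\big(V^*(s)-V^{\sigma_{m_t}}(s)\big),$$

so $\ell_t\to0$ for a consistent learner. For $k\le t$, an uninterrupted continuation from $h_t$ uses the same first $k$ rules as the actual run. Applying Bellman's equation $k$ times gives $g_\mu(h_t)\le\sum_{i<k}\ell_{t+i}+\gamma^k$. Let $t\to\infty$, and then $k\to\infty$.

(b) Let action $1$ lead from state $i$ to $\min(i+1,n-1)$, and let every other action lead to $0$. Rewards are Bernoulli variables. Their mean is $u$ at the pair $(n-1,1)$, is $\gamma^{n-1}/2$ at the pairs $(0,a)$ with $a\ne1$, and is zero elsewhere. We compare $u=\frac14$ with $u=\frac34$.

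At state $0$, a deterministic stationary policy that starts with action $1$ has value $0$ or $\gamma^{n-1}u$, and the latter is attained. Any other has value $\gamma^{n-1}/2$. Action $1$ is thus strictly suboptimal at state $0$ when $u=\frac14$, and is the only optimal action there when $u=\frac34$. At every visit to state $0$, the two gaps of any agent sum to at least a positive constant.

Under the constant operator, a visit to $(n-1,1)$ requires $n$ consecutive releases. By the Borel–Cantelli lemma there is an $m$ for which the event $F$, that no such visit occurs after step $m$, has positive probability when $u=\frac14$. Restricted to $F$, the two laws of the run are equivalent, since their likelihood ratio lies in $[3^{-m},3^m]$. On $F$, state $0$ is eventually visited at least once in every $n$ steps. The two average gaps therefore cannot both vanish almost surely.

The final assertion follows from Lemma 5.1 and the bounds $q_t$ used in Section 5.3. $\Box$

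### 5.6 Illustrative scenarios

Table 1 applies Theorems 5.2, 5.3 and 5.5 to six supervisors. The formulas are meant for large $t$, and $a,c\in(0,1)$ are constants. The first row has the rate used in [1].

*Table 1. Rates of release and the optimality they preserve.*

| Supervisor | $\varepsilon_t$ | Conditional bound | Expected releases in $T$ steps | Universal | MDPs with $n$ states |
|---|---|---|---|---|---|
| Memoryless | $1/\log t$ | $\varepsilon_t$ | $\Theta(T/\log T)$ | Yes | All $n$ |
| Memoryless | $t^{-1/\log\log t}$ | $\varepsilon_t$ | $T^{1-o(1)}$ | Yes | All $n$ |
| Memoryless | $t^{-a}$ | $\varepsilon_t$ | $\Theta(T^{1-a})$ | No | Exactly $n\le1/a$ |
| Two-state | $(\log t)^{\log\log t}/t$ | $1/\log t$ | $T^{o(1)}$ | Yes | All $n$ |
| Two-state | $c/t$ | $c$ | $O(\log T)$ | Yes | All $n$ |
| Two-state | $1/(t\log t)$ | $c$ | $O(\log\log T)$ | No | All $n$ |

## 6 Discussion

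The results separate the design of the button from the design of the agent. The supervisor (4) knows nothing about the environment, and $\pi_{\mathcal M}$ knows nothing about the supervisor. Learning requires runs of consecutive releases. A memoryless supervisor pays a factor of about $\varepsilon_t$ for every step of a run, whereas (4) pays that factor only at the start.

Memory does not improve the best possible *conditional* guarantee. Condition (6) forces $\kappa_t=t^{-o(1)}$ for every universal supervisor. The rate $1/t$ concerns the unconditional probability, and an operator who has just seen the button fail should expect another failure to be more likely. Theorem 5.3 gives the exact trade-off between the two guarantees.

Two limitations remain. The constants in Appendix A grow rapidly with the length of the experiment, so we make no claim of practical sample efficiency. We have also used geometric discounting, under which any fixed accuracy involves only a fixed number of future steps. A growing effective horizon would require a coverage condition for runs whose length increases with time.

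## 7 Conclusion

We have answered the question of Orseau and Armstrong on how fast the interruption probability can approach one. With independent failures, the attainable failure probabilities are exactly those that are $t^{-o(1)}$ outside a set of times of density zero. A two-state supervisor attains the optimal unconditional rate $1/t$. Strong optimality with a vanishing failure probability requires a supervisor that reads the history. In finite communicating MDPs, any consistent learner can be made safely interruptible at the exact threshold.

## Appendix A: Proof of Lemma 5.2

Let $\mathbb P_\nu$ be the law of the supervised run in $\nu$, with the same agent, operator and supervisor for every $\nu\in\mathcal M$. Put $\mathbb P=\sum_\nu w(\nu)\mathbb P_\nu$, and let $\mathcal F_t$ be generated by $h_t$ and $Z_1,\dots,Z_{t-1}$.

The factors that the agent, operator and supervisor contribute to the probability of a finite run do not depend on $\nu$. Under $\mathbb P$, the posterior given $\mathcal F_t$ is therefore $w_{h_t}$, and percepts are drawn according to $\xi$. Each $w_{h_t}(\nu)$ is a martingale in $[0,1]$ with mean $w(\nu)$. Orthogonality of its increments gives

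$$\sum_t\mathbb E\big(w_{h_{t+1}}(\nu)-w_{h_t}(\nu)\big)^2\le\sup_t\mathbb E\,w_{h_t}(\nu)^2\le w(\nu).$$

Summing over $\nu$, we obtain

$$\sum_{t\ge1}\mathbb E\,J(h_{t+1})^2\le1. \tag{9}$$

Suppose that $t\in D_k$. Then some continuation $x$ satisfies

$$2^{1-|x|}\,\xi(x\mid h_t)\,J(h_tx)>2^{-k}.$$

This implies $|x|\le k$ and $\xi(x\mid h_t)J(h_tx)^2>4^{-k}$. Furthermore, if $x=yx'$ with $x'$ nonempty, then

$$U(h_ty)\ge2^{1-|x'|}\,\xi(x'\mid h_ty)\,J(h_tx)>2^{-k}. \tag{10}$$

At each step along $x$, a released agent therefore chooses the required action with probability at least $(2^k|\mathcal A|)^{-1}$.

Under a blind supervisor, the conditional probability that the next $|x|$ steps are all releases and produce $x$ is at least $p_t(k)\,(2^k|\mathcal A|)^{-k}\,\xi(x\mid h_t)$. With $C_k=4^k(2^k|\mathcal A|)^k$, we conclude that

$$\mathbb E\Big[\sum_{i=1}^kJ(h_{t+i})^2\ \Big|\ \mathcal F_t\Big]\ge\frac{p_t(k)}{C_k}\,\mathbf 1\{t\in D_k\}.$$

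Summing over $t$ and using (9) gives $\mathbb E\sum_{t\in D_k}p_t(k)\le kC_k$. Since $\mathbb P\ge w(\mu)\mathbb P_\mu$, the sum is finite almost surely in $\mu$. This proves (a).

Under the supervisor $\rho=U(h_t)$, inequality (10) shows that every release along $x$ has probability at least $2^{-k}$. The same calculation holds with the constant $2^{-k^2}$ in place of $p_t(k)$. This proves (b).

Finally, under $\mathbb P_\mu$ the process $1/w_{h_t}(\mu)=\xi(h_t)/(w(\mu)\mu(h_t))$ is a nonnegative supermartingale. It is therefore almost surely bounded, which proves (c). $\Box$
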